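\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rap}{\mathscr{R}_{\mathsf{ap}}}
\newcommand{\fNN}{f_{\mathsf{NN}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rD}{\mathrm{D}}
\DeclareMathOperator{\irr}{Irr}
\DeclareMathOperator{\orb}{Orb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\grad}{grad}

\title{A Short Proof That Neural Networks Learn\\ Spectral Representations for Group Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

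\begin{document}
\maketitle

\begin{abstract}
A theorem of He, Wang, Zhang, Chen and Yang describes what a two-layer quadratic network learns from the multiplication table of a finite group in the small-logit regime. It states that, almost surely, each neuron converges to a single irreducible representation, with aligned Fourier coefficients of rank one. We give a short and elementary proof in the real group algebra. One volume inequality replaces the analysis of all equilibria of non-positive energy. One inner-product identity gives convergence, at an exponential rate, for every finite group. Neither \L{}ojasiewicz's theorem nor the center-stable manifold theorem is used. The proof also reveals a necessary correction: a representation of quaternionic type is learned with positive probability, and its coefficients then have rank one over the quaternions, which is rank two over $\CC$.
\end{abstract}

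\section{Introduction}

Finite groups provide one of the few settings in which the features learned by a neural network can be described exactly. Networks trained on modular addition develop sinusoidal weights \cite{nanda}. On other groups, the sinusoids are replaced by matrix coefficients of irreducible representations (irreps) \cite{chughtai}.

He, Wang, Zhang, Chen and Yang \cite{he} explained this through the training dynamics of a two-layer quadratic network. Theirs is the only proof we know of almost sure convergence to such features on a general finite group. It transfers the flow to the Fourier domain, sorts the equilibria into five classes, and excludes four of them. It also rests on two substantial general results: the convergence theorem for analytic gradient flows and the center-stable manifold theorem. Yet the flow is driven by nothing more than the product of an algebra, which suggests the following question.
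\begin{center}
\emph{Can convergence to a single irrep be derived directly from the group algebra,\\ using only calculus and linear algebra?}
\end{center}

\paragraph{Main Contributions.}
We show that it can. Under the hypotheses of the main theorem of \cite[\S4.2]{he}, we prove the following.

\begin{informal}[see Theorem~\ref{thm:main}]
Almost surely, each neuron converges exponentially fast, and its limit has two properties.
\begin{itemize}
\item[\rm(i)] \textbf{(Single Representation).} Its Fourier coefficients are supported on one non-trivial irrep and the dual of that irrep.
\item[\rm(ii)] \textbf{(Rank-one Rotational Alignment).} Each of the three surviving coefficients is a positive multiple of a product of the other two or their adjoints. All three have rank one, where rank is counted over the quaternions if the irrep is quaternionic.
\end{itemize}
\end{informal}

Each neuron ascends a trilinear energy $\Omega$ on a product of three spheres, and two observations about this flow shorten the proof. First, its divergence is a negative multiple of $\Omega$. The flow therefore expands volume where the energy is negative, so almost every trajectory must reach positive energy. Second, at positive energy, $|G|/\Omega^2$ is an integer up to an error $O(\|\grad\Omega\|^2)$. This forces convergence, and the same computation describes the limit. Representation theory enters only when the limit is translated into Fourier coefficients.

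\paragraph{A Correction for Quaternionic Irreps.}
In \cite{he}, rank one over $\CC$ is asserted for all finite groups. We prove that statement in full for every group without a quaternionic irrep. This includes all Abelian, symmetric, dihedral and odd-order groups. For every other group, such as $Q_8$, the assertion fails with positive probability (Proposition~\ref{prop:all}). For those groups we determine the correct rank and prove all the other conclusions unchanged.

\subsection{Related Work}

\paragraph{Features Learned on Group Tasks.}
Neurons supported on one irrep were observed in \cite{chughtai}, and their finer structure was studied in \cite{wu}. Such neurons also solve several variational problems: margin maximization for certain groups with real irreps \cite{morwani}, local maximization of a related energy \cite{tian}, and maximization of a neuron's utility \cite{marchetti}. The dynamics of modular addition are analyzed in \cite{hemod}.

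The closest work is \cite{he}. We take from it the theorem, the view of training as gradient ascent of $\Omega$, and the plan of excluding higher-rank equilibria as strict saddles. Our description of positive-energy equilibria and our unstable direction are coordinate-free forms of those in its Appendix~B.2. Convergence rates are obtained there for Abelian groups under special initializations.

\paragraph{Almost Sure Convergence of Flows.}
Saddle avoidance is usually deduced from the center-stable manifold theorem and a countable covering \cite{panageas,lee}. See \cite{bah} for Riemannian flows, \cite{musat} for a non-autonomous version, and \cite{achour} for non-strict saddles. We use the classical cone argument, which compares two trajectories. A related comparison appears in \cite{jin}, and a version with a shifted Jacobian and Fubini's theorem appears in \cite[\S10]{kuramoto}. We include its short proof (Lemma~\ref{lem:avoid}) and claim no novelty for it.

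Liouville's formula is an established tool for almost-everywhere statements about flows, notably in the work of Rantzer \cite{rantzer}. The passage from a gradient inequality to convergence is due to Polyak \cite{polyak} and \L{}ojasiewicz (see \cite{absil}). Our contributions on these two points are the application of the volume argument to this flow and a direct proof of its gradient inequality.

\subsection{Summary of Notation}
Throughout, $G$ is a finite group of order $n\ge2$, written multiplicatively. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Euclidean structure on functions $G\to\RR$ and on triples of such functions. We write $\mathbb S^{n-1}$ for the unit sphere and put $\cM=(\mathbb S^{n-1})^3$. A subset of $\cM$ is \emph{null} if its Riemannian volume is zero. For matrices, $*$ denotes the conjugate transpose.

\section{The Group Composition Model}
\label{sec:model}

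We recall the feature-learning stage of \cite{he}.

\paragraph{Network Architecture.}
The task is to predict $g_1g_2$ from $(g_1,g_2)\in G\times G$. Neuron $m\in\{1,\dots,M\}$ has weights $\theta_m^1,\theta_m^2,\xi_m:G\to\RR$. For a fixed scale $a>0$, the logit of the label $j\in G$ is
\[
\fNN(g_1,g_2)_j=\frac aM\sum_{m=1}^M\xi_m(j)\big(\theta_m^1(g_1)+\theta_m^2(g_2)\big)^2 .
\]

\paragraph{Loss Function.}
As in the main theorem of \cite{he}, the risk is the cross-entropy on the whole multiplication table, linearized at zero logits:
\begin{equation}\label{eq:risk}
\Rap=n^2\log n-\sum_{g_1,g_2\in G}\Big(\fNN(g_1,g_2)_{g_1g_2}-\frac1n\sum_{j\in G}\fNN(g_1,g_2)_j\Big).
\end{equation}

\paragraph{Training Algorithm.}
The weight vectors start independent and uniform on $\mathbb S^{n-1}$, and follow the projected gradient flow
\begin{equation}\label{eq:training}
\partial_t\nu=-(I-\nu\nu^\top)\nabla_\nu\Rap,\qquad \nu\in\{\theta_m^1,\theta_m^2,\xi_m\}.
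\end{equation}

\section{Main Results for General Finite Groups}

\subsection{Background: Complex and Real Representations}

Let $\irr(G)$ contain one unitary irrep from each isomorphism class. For $\rho\in\irr(G)$, let $d_\rho$ be its dimension, let $\rho^\vee\in\irr(G)$ represent the class of $\overline\rho$, and put $\orb(\rho)=\{\rho,\rho^\vee\}$. For a function $\nu$ on $G$, define
\[
\rho(\nu)=\sum_{g\in G}\nu(g)\rho(g),\qquad \widehat\nu[\rho]=\frac1n\sum_{g\in G}\nu(g)\rho(g^{-1}).
\]
If $\nu$ is real, then $\widehat\nu[\rho]=\rho(\nu)^*/n$. An irrep is of \emph{real} type if its matrices are real in some basis, of \emph{complex} type if $\rho^\vee\ne\rho$, and \emph{quaternionic} otherwise. We use two textbook facts.
\begin{itemize}
\item[(F1)] \cite[\S6.2]{serre} The map $\nu\mapsto(\rho(\nu))_\rho$ is an algebra isomorphism from $\CC[G]$ to $\bigoplus_\rho\CC^{d_\rho\times d_\rho}$, and $\nu(g)=\sum_\rho d_\rho\tr(\widehat\nu[\rho]\rho(g))$.
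\item[(F2)] \cite[\S13.2]{serre} The complexification of an irreducible representation over $\RR$ is isomorphic to $\rho$ with $\rho$ of real type, to $\rho\oplus\rho^\vee$ with $\rho$ of complex type, or to $\rho\oplus\rho$ with $\rho$ quaternionic.
\end{itemize}

\subsection{Convergence to a Single Representation}

\begin{theorem}\label{thm:main}
Under the flow \eqref{eq:training}, for every neuron $m$, the triple $(\theta_m^1,\theta_m^2,\xi_m)$ almost surely converges exponentially fast as $t\to\infty$. Its limit satisfies the following for some non-trivial $\check\rho_m\in\irr(G)$.
\begin{itemize}
\item[\rm(i)] {\rm(Single Representation).} For each $\nu\in\{\theta_m^1,\theta_m^2,\xi_m\}$, we have $\widehat\nu[\rho]=0$ whenever $\rho\notin\orb(\check\rho_m)$, and
\[
\nu(g)=d_{\check\rho_m}\,|\orb(\check\rho_m)|\,\Re\tr\big(\widehat\nu[\check\rho_m]\check\rho_m(g)\big).
\]
\item[\rm(ii)] {\rm(Rank-one Rotational Alignment).} For $\rho\in\orb(\check\rho_m)$,
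\[
\rank\widehat{\theta_m^1}[\rho]=\rank\widehat{\theta_m^2}[\rho]=\rank\widehat{\xi_m}[\rho]=
\begin{cases}1&\text{if $\rho$ is of real or complex type,}\\ 2&\text{if $\rho$ is quaternionic,}\end{cases}
\]
and there is a constant $\kappa>0$ such that
\[
\widehat{\xi_m}[\rho]=\kappa\,\widehat{\theta_m^2}[\rho]\,\widehat{\theta_m^1}[\rho],\qquad
\widehat{\theta_m^1}[\rho]=\kappa\,\widehat{\theta_m^2}[\rho]^*\,\widehat{\xi_m}[\rho],\qquad
\widehat{\theta_m^2}[\rho]=\kappa\,\widehat{\xi_m}[\rho]\,\widehat{\theta_m^1}[\rho]^*.
\]
\end{itemize}
\end{theorem}

The proof is in \S\ref{ap:main}. The next result, proved in \S\ref{ap:all}, is needed only to show that the quaternionic case cannot be discarded.

\begin{proposition}\label{prop:all}
For every non-trivial $\rho\in\irr(G)$, the event $\check\rho_m\in\orb(\rho)$ has positive probability.
\end{proposition}

\begin{itemize}
\item \textbf{Discussion of Convergence.} The exceptional initial points form a null set, so Theorem~\ref{thm:main} holds for any absolutely continuous initialization. The distance to the limit is at most $C\exp(-ct)$, where $C,c>0$ may depend on the initial point.
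\item \textbf{Discussion of the Rank.} On the two-dimensional irrep of $Q_8$, in its standard basis, every real function has a Fourier coefficient of the form $\left(\begin{smallmatrix}\alpha&\gamma\\-\bar\gamma&\bar\alpha\end{smallmatrix}\right)$. The determinant is $|\alpha|^2+|\gamma|^2$, so rank one is impossible. The discrepancy with \cite[\S B.2]{he} arises because self-dual blocks are allowed there to range over all of $\CC^{d_\rho\times d_\rho}$. The direction that destabilizes a quaternionic block of rank two does not correspond to real weights.
\end{itemize}

\subsection{Proof Outline and Comparison}

After writing the energy as a product in the group algebra (\S\ref{ap:setup}), we argue in three steps.

\paragraph{Step 1: The Energy Becomes Positive (\S\ref{ap:positive}).}
The points whose energy never becomes positive form a set that the flow maps into itself while expanding volume. That set is therefore null.

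\paragraph{Step 2: Positive Energy Forces Convergence (\S\ref{ap:converge}).}
Rounding the singular values of one weight gives a projection $e$ with $\rank e=n/\Omega^2+O(\|\grad\Omega\|^2)$. Since the rank is an integer, the remaining gain in energy is bounded by a multiple of the squared gradient.

\paragraph{Step 3: Reducible Limits Are Avoided (\S\ref{ap:saddle}).}
At the limit, $e$ generates a representation over $\RR$. If it is reducible, moving weight from one summand to the other is an unstable direction. Hence it is almost surely irreducible, and (F2) gives both the single irrep and the rank.

\medskip
The table shows what these steps replace.
\begin{center}
\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.42\textwidth}p{0.30\textwidth}@{}}
\toprule
Task & In \cite[\S B.1--B.2]{he} & Here\\
\midrule
Deriving the flow & Fourier expansion of each gradient & Identity \eqref{eq:energy}\\[2pt]
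Non-positive energy & Three cases, using norm-gap equations, a block decomposition and two Hessian constructions & One volume inequality (Lemma~\ref{lem:positive})\\[2pt]
Convergence and form of the limit & \L{}ojasiewicz's theorem, then a factorization of each Fourier block & One rounding argument (Lemmas~\ref{lem:round} and \ref{lem:converge})\\[2pt]
Saddle avoidance & Center-stable manifold theorem & One differential inequality (Lemma~\ref{lem:avoid})\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The emergence of irreps in this model follows from two properties of the energy. It is linear in each weight, which determines how the flow changes volume. It also comes from an associative product, which ties its positive critical values to the ranks of projections. Like the theorem of \cite{he}, our result concerns the linearized risk \eqref{eq:risk}. We have shown that every non-trivial irrep is selected with positive probability, but we do not compute these probabilities.

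\appendix

\section{Proof of Theorem~\ref{thm:main}: Convergence to a Single Representation}
\label{ap:main}

\subsection{Preparation: The Flow in the Group Algebra}
\label{ap:setup}

Identify a function $x:G\to\RR$ with the element $\sum_g x(g)g$ of $\cA=\RR[G]$, and put $x^*(g)=x(g^{-1})$. Through left multiplication, we regard $\cA$ as an algebra of real $n\times n$ matrices. Then $x^*$ is the transpose of $x$, and $\langle x,y\rangle=\tr(x^*y)/n$. In particular,
\[
\langle xy,z\rangle=\langle x,zy^*\rangle=\langle y,x^*z\rangle,\qquad \|xy\|\le\sqrt n\,\|x\|\,\|y\|.
\]
A \emph{projection} is an element with $e=e^*=e^2$, and it satisfies $\|e\|^2=(\rank e)/n$. The spectral projections of a symmetric element are polynomials in that element, so they belong to $\cA$. Multiplication by the central projection $P=1-\frac1n\sum_g g$ subtracts the mean of a function.

Define the energy $\Omega(x,y,z)=\langle Pxy,z\rangle$. Then \eqref{eq:risk} reads
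\begin{equation}\label{eq:energy}
n^2\log n-\Rap=\frac aM\sum_{m,g_1,g_2}(P\xi_m)(g_1g_2)\big(\theta_m^1(g_1)+\theta_m^2(g_2)\big)^2=\frac{2a}M\sum_m\Omega(\theta_m^1,\theta_m^2,\xi_m).
\end{equation}
Only the cross term survives, because $P\xi_m$ has sum zero. The neurons thus decouple. Fix one, write $w=(x,y,z)=(\theta_m^1,\theta_m^2,\xi_m)$, and absorb $2a/M$ into time. The flow \eqref{eq:training} becomes
\begin{equation}\label{eq:flow}
\dot w=F(w):=\grad\Omega(w)=\big(Pzy^*-\Omega x,\;\;Px^*z-\Omega y,\;\;Pxy-\Omega z\big),
\end{equation}
where the gradient is taken on $\cM$. Along trajectories, $\dot\Omega=\|F\|^2$. Since $\cM$ is compact, the time-$t$ maps $\phi_t$ are diffeomorphisms of $\cM$ for all $t\in\RR$.

\subsection{Step 1: The Energy Becomes Positive}
\label{ap:positive}

\begin{lemma}\label{lem:positive}
The closed set $N=\{w\in\cM:\Omega(\phi_t(w))\le0\text{ for all }t\ge0\}$ is null.
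\end{lemma}

\begin{proof}
For a fixed vector $b$, the field $x\mapsto b-\langle b,x\rangle x$ on $\mathbb S^{n-1}$ has divergence $-(n-1)\langle b,x\rangle$. Each component of $F$ has this form in its own variable, so $\operatorname{div}F=-3(n-1)\Omega$. Since $\phi_1(N)\subseteq N$, Liouville's formula for the Jacobian of a flow gives
\[
\vol(N)\ \ge\ \vol(\phi_1(N))=\int_N\exp\Big(-3(n-1)\int_0^1\Omega(\phi_t(w))\,dt\Big)\,dw .
\]
The integrand is at least $1$ on $N$, and exceeds $1$ where $\Omega(w)<0$. Hence $\Omega=0$ almost everywhere on $N$. But $\Omega$ is a nonzero polynomial, so its zero set has measure zero in $\cA^3$. That set is invariant under rescaling each factor, so it is also null in $\cM$.
\end{proof}

\subsection{Step 2: Positive Energy Forces Convergence}
\label{ap:converge}

\begin{lemma}[Rounding]\label{lem:round}
Let $w=(x,y,z)\in\cM$ have energy $\Omega\ge\omega>0$, and put $\eps=\|F(w)\|$. Write $u\approx v$ for $\|u-v\|=O(\eps)$, where all implied constants depend only on $n$ and $\omega$. There is a projection $e\in\cA$ such that
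\begin{gather}
Pw\approx w,\qquad zy^*\approx\Omega x,\qquad x^*z\approx\Omega y,\qquad xy\approx\Omega z,\label{eq:align}\\
x^*x\approx yy^*\approx\Omega^2e,\label{eq:gram}\\
n/\Omega^2=\rank e+O(\eps^2).\label{eq:integer}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $(1-P)F=-\Omega(1-P)w$, where $P$ acts on each component. Thus $Pw\approx w$, and $F\approx0$ gives the rest of \eqref{eq:align}. By associativity,
\[
\Omega\,x^*x\approx x^*zy^*\approx\Omega\,yy^*,\qquad\text{and hence}\qquad xx^*x\approx xyy^*\approx\Omega\,zy^*\approx\Omega^2x .
\]
So every singular value $s$ of $x$ satisfies $s\,|s^2-\Omega^2|=O(\eps)$. This gives $s^2=\Omega^2+O(\eps)$ if $s^2>\Omega^2/2$, and $s=O(\eps)$ otherwise. Let $e$ be the spectral projection of $x^*x$ for the eigenvalues above $\Omega^2/2$. Then \eqref{eq:gram} holds and $xe\approx x$. Also $ey\approx y$, because $\Omega\,ey\approx ex^*z\approx x^*z\approx\Omega y$.

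The third component $Pxy-\Omega z$ of $F$ is orthogonal to $z$, and $(1-P)xy\approx0$. Pythagoras' theorem therefore gives $\|xy\|^2=\Omega^2+O(\eps^2)$. Likewise $\|xe\|^2=1-\|x-xe\|^2=1+O(\eps^2)$ and $\|ey\|^2=1+O(\eps^2)$. Consequently,
\begin{align*}
\big\langle x^*x-\Omega^2e,\;yy^*-\Omega^2e\big\rangle
&=\|xy\|^2-\Omega^2\|xe\|^2-\Omega^2\|ey\|^2+\Omega^4\|e\|^2\\
&=\Omega^4(\rank e)/n-\Omega^2+O(\eps^2).
\end{align*}
The left side is $O(\eps^2)$ by \eqref{eq:gram}. Multiplying by $n/\Omega^4$ proves \eqref{eq:integer}.
\end{proof}

\begin{lemma}\label{lem:converge}
Every trajectory that reaches positive energy converges exponentially fast to an equilibrium of positive energy.
\end{lemma}

\begin{proof}
The energy increases to a limit $\lambda>0$, so Lemma~\ref{lem:round} applies at all large times with $\omega=\lambda/2$. Since $\eps^2=\dot\Omega$ is integrable, $\eps\to0$ along some sequence of times tending to infinity. By \eqref{eq:integer}, $n/\lambda^2$ is then an integer. For large $t$ it is the integer nearest to $n/\Omega^2$, so \eqref{eq:integer} gives $n/\Omega^2-n/\lambda^2=O(\eps^2)$. Thus the gap $\delta=\lambda-\Omega$ eventually satisfies $\delta\le C\eps^2=-C\dot\delta$ for a constant $C>0$, and decays exponentially. By Cauchy--Schwarz,
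\[
\int_t^{t+1}\|\dot w\|\le\Big(\int_t^{t+1}\dot\Omega\Big)^{1/2}\le\delta(t)^{1/2}.
\]
Summing over $t,t+1,\dots$ shows that the remaining length of the trajectory decays exponentially. Its limit has energy $\lambda$, and $F$ vanishes there by continuity.
\end{proof}

\subsection{Step 3: Reducible Limits Are Avoided}
\label{ap:saddle}

At an equilibrium $p$, the derivative $\rD F(p)$ on $T_p\cM$ is the Hessian of $\Omega$, so it is symmetric. We call $p$ a \emph{strict saddle} if this operator has a positive eigenvalue. If $p=(x,y,z)$ is an equilibrium of energy $\lambda>0$, then Lemma~\ref{lem:round} with $\eps=0$ gives a nonzero projection $e$ with
\begin{equation}\label{eq:exact}
Pp=p,\qquad zy^*=\lambda x,\qquad x^*z=\lambda y,\qquad xy=\lambda z,\qquad x^*x=yy^*=\lambda^2e .
\end{equation}
The group $G$ acts orthogonally on $\cA$ by left multiplication and preserves $\cA e$.

\begin{lemma}\label{lem:split}
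If the representation $\cA e$ is reducible over $\RR$, then $p$ is a strict saddle.
\end{lemma}

\begin{proof}
Take a nonzero proper invariant subspace of $\cA e$. The orthogonal projection of $\cA$ onto it commutes with left multiplication. It is therefore right multiplication by a projection $e_1\in\cA e$, the image of $1$, and $e_1\ne0,e$. Subtracting a suitable multiple of $e$ from $e_1$ gives an element $h\ne0$ with
\[
h=h^*=he=eh,\qquad\langle h,e\rangle=0 .
\]
Put $v=(xh,\;hy,\;\lambda^{-1}xhy)$. This vector is nonzero, since $x^*xh=\lambda^2h$. It is tangent to $\cM$, since by \eqref{eq:exact} the inner products of its components with $x,y,z$, respectively, all equal $\lambda^2\langle h,e\rangle=0$. Again by \eqref{eq:exact}, the derivative of $(zy^*,x^*z,xy)$ along $v$ is
\[
\big(\lambda^{-1}xhyy^*+zy^*h,\;\;hx^*z+\lambda^{-1}x^*xhy,\;\;2xhy\big)=2\lambda v .
\]
Since $Pv=v$ and $\rD\Omega(p)v=0$, equation \eqref{eq:flow} gives $\rD F(p)v=2\lambda v-\lambda v=\lambda v$.
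\end{proof}

\begin{lemma}\label{lem:avoid}
The initial points whose trajectories converge to a strict saddle form a null set.
\end{lemma}

\begin{proof}
Let $p$ be a strict saddle, and work in a chart whose differential at $p$ is an isometry. The matrix $H=\rD F(p)$ is symmetric and has an eigenvector $v$ with eigenvalue $\mu>0$. Choose $c\in(0,\mu)$ such that $K=H-cI$ is invertible. Choose a closed ball $B_p$ around $p$ on which $\|\rD F-H\|_{\rm op}\le1/\|K^{-1}\|_{\rm op}$. Let $W_p$ be the closed set of points whose forward trajectories stay in $B_p$.

Let $\Delta(t)$ be the difference of two trajectories starting in $W_p$. By the mean value inequality, $\dot\Delta=H\Delta+\eta$ with $\|\eta\|\le\|\Delta\|/\|K^{-1}\|_{\rm op}\le\|K\Delta\|$. Hence $q=\langle K\Delta,\Delta\rangle$ satisfies
\[
\dot q=2\langle K\Delta,\;c\Delta+K\Delta+\eta\rangle\ge2cq .
\]
Since $q$ is bounded, $q(0)\le0$. But $\langle Kv,v\rangle>0$, so $\Delta(0)$ cannot be a nonzero multiple of $v$. Thus $W_p$ meets each line parallel to $v$ at most once, and it is null by Fubini's theorem.

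By second countability, the interiors of countably many balls $B_{p_j}$ cover all strict saddles. A trajectory converging to a strict saddle stays in one of these balls from some integer time $k$ on. It therefore starts in the null set $\bigcup_{j,k}\phi_{-k}(W_{p_j})$.
\end{proof}

\subsection{Assembly: Reading Off the Fourier Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:positive} and \ref{lem:converge}, almost every trajectory converges exponentially fast to a point $(x,y,z)$ satisfying \eqref{eq:exact} with $\lambda>0$. By Lemmas~\ref{lem:split} and \ref{lem:avoid}, $\cA e$ is almost surely irreducible over $\RR$.

By (F1), its complexification $\CC[G]e\simeq\bigoplus_\rho\CC^{d_\rho\times d_\rho}\rho(e)$ contains each irrep $\rho$ with multiplicity $\rank\rho(e)$. By (F2), $\rho(e)$ therefore vanishes outside a single set $\orb(\check\rho_m)$. On that set its rank is two in the quaternionic case and one otherwise. The irrep $\check\rho_m$ is non-trivial, because $Pe=e$ and the trivial representation sends $P$ to zero.

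Now apply any $\rho\in\irr(G)$ to \eqref{eq:exact}, using $\rho(u^*)=\rho(u)^*$. The last relation shows that $\rho(x)$ and $\rho(y)$ have the same rank as $\rho(e)$. The relations $xy=\lambda z$ and $zy^*=\lambda x$ show that $\rho(z)$ has the same rank as $\rho(x)$. Since $\widehat\nu[\rho]=\rho(\nu)^*/n$, this proves the vanishing in (i) and the ranks in (ii). The formula in (i) is the inversion formula of (F1), in which the terms for $\rho$ and $\rho^\vee$ are complex conjugates. Finally, the adjoints of the three middle relations of \eqref{eq:exact} give
\[
\widehat y[\rho]^*\,\widehat z[\rho]=\frac\lambda n\,\widehat x[\rho],\qquad
\widehat z[\rho]\,\widehat x[\rho]^*=\frac\lambda n\,\widehat y[\rho],\qquad
\widehat y[\rho]\,\widehat x[\rho]=\frac\lambda n\,\widehat z[\rho].
\]
These are the alignment relations in (ii), with $\kappa=n/\lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop:all}: Every Non-trivial Irrep Occurs}
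\label{ap:all}

\begin{proof}
By (F1), there is a central projection $Q\in\CC[G]$ that acts as the identity in the irreps of $\orb(\rho)$ and as zero in all others. It lies in $\cA$ because $\orb(\rho)$ is closed under conjugation, and $PQ=Q$ because $\rho$ is non-trivial. Put $w'=(x',y',z')=(1-Q)w$ and $\beta=\|w'\|$. The AM--GM inequality gives $3\,\Omega(w')\le3\sqrt n\,\|x'\|\,\|y'\|\,\|z'\|\le\sqrt n\,\beta^3$. Hence, by \eqref{eq:flow},
\[
\tfrac12\,\partial_t\beta^2=3\,\Omega(w')-\Omega(w)\beta^2\le-\big(\Omega(w)-\sqrt n\,\beta\big)\beta^2 .
\]
The open set $U=\{w\in\cM:\Omega(w)>\sqrt n\,\beta\}$ contains the point $x=y=z=Q/\|Q\|$, so it has positive volume. Inside $U$, the quantity $\beta$ does not increase and $\Omega$ does not decrease. So for a trajectory starting in $U$, the difference $\Omega-\sqrt n\,\beta$ never falls below its positive initial value, and $\beta\to0$. The limit is therefore supported on $\orb(\rho)$, which gives $\check\rho_m\in\orb(\rho)$ for almost every initial point in $U$.
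\end{proof}

\end{document}
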